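\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}_m(T)}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bU}{\boldsymbol{U}}

\title{Optimal Local Regret for Non-convex Online Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex online meta-learning is evaluated by the local regret, which sums over $T$ rounds the squared gradient norm of the average of the last $m$ task losses. Using $m$ stochastic gradients per round, Zhuang et al.\ bounded it by $O(\delta^{-2}(T^2/m^2+\ln^2T))$ with probability $1-\delta$, and a tuned method of Hazan et al.\ gives $O(T/m)$ in expectation. We obtain $O((T+m\ln(1/\delta))/m^{4/3})$ with the same number of gradients, the same assumptions on the loss, and arbitrary hyperparameters. The only extra operation is to evaluate a sampled test batch at two points. Without it, we obtain $O(T/m+\ln(1/\delta))$. We then determine the minimax local regret of bounded smooth losses as a function of the per-round gradient budget, for three gradient oracles. The lower bounds hold for all randomized learners.
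\end{abstract}

\section{Introduction}

A learner with few examples of a task has to rely on what earlier tasks have taught it. Gradient-based meta-learning~\cite{maml} stores this experience in an initialization that adapts quickly. Finn et al.~\cite{oml} moved the idea online, so that tasks arrive in sequence, and analyzed it for strongly convex losses. Zhuang, Wang, Yu and Lu~\cite{zhuang} treated non-convex losses through the local regret $\Reg$ of Hazan, Singh and Zhang~\cite{hazan}, where $m$ is the length of a sliding window. Their Theorem~1 shows that AdaGrad-Norm, with any hyperparameters and $m$ stochastic gradients per round, satisfies
\begin{equation}\label{eq:old}
\Reg=O\big(\delta^{-2}(T^2/m^2+\ln^2T)\big)\quad\text{with probability }1-\delta .
\end{equation}

Online learning offers other guarantees. For the same budget, the best rate we know of is $\E\Reg=O(T/m)$, which needs the smoothness constant~\cite{hazan}. With exact gradients, Hazan et al.\ reach $O(T/m^2)$, and they remark that $O(m^{5/3})$ gradients per round suffice on average. Hallak et al.~\cite{hallak} reach $O(T/m^2)$ with an oracle of variance $\sigma^2/m^2$, so that one of their window gradients costs $m^3$ ordinary calls. Jia et al.~\cite{jia} obtain, for deterministic bilevel problems, the analogues of $O(T/m)$ with $O(m)$ gradients per round and of $O(T/m^2)$ with $O(m^2)$. Guan et al.~\cite{guan} prove a lower bound for learners limited to one window gradient per round. Nazari and Khorram~\cite{nazari} extend~\cite{zhuang} to a different regret, in which past losses are evaluated at past iterates.

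These results do not say how small the regret can be when the learner may spend $B$ gradients per round as it likes. Table~\ref{tab} gives the answer. Its middle row is our main result and concerns the situation that motivates~\cite{zhuang}, where the noise comes from sampling test batches. For $m=\Theta(T)$ and $B=m$, the regime emphasized there, the total regret falls from $O(\delta^{-2}\ln^2T)$ to $O(T^{-1/3}\ln(\mathrm e/\delta))$.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Oracle & Minimax $\E\Reg$ & At $B=\Theta(m)$ & $B$ needed for $T/m^2$\\
\midrule
Noisy ($B\ge1$) & $T/(mB)^{1/2}+T/m^2$ & $T/m$ & $m^3$\\
Batch ($B\ge4$) & $T/(mB)^{2/3}+T/m^2$ & $T/m^{4/3}$ & $m^2$\\
Exact ($B\ge3m$) & $T/(B\sqrt m)+T/m^2$ & $T/m^{3/2}$ & $m^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Rates proved here, up to constant factors, for bounded, Lipschitz and smooth meta-losses.}
\label{tab}
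\end{table}

The leading exponents are those of offline optimization with $mB$ gradients~\cite{arjevani,spider,peng}, but the offline theorems do not imply the table. Our upper bounds have to follow a moving objective within a fixed budget in every round. Our lower bounds have to use losses that are bounded on all of $\R^d$, whereas the hard instances for randomized methods in~\cite{carmon,arjevani,peng} contain a quadratic term.

Section~\ref{sec:back} recalls the framework and Section~\ref{sec:prob} states the problem. Section~\ref{sec:alg} gives the algorithms and their guarantees, Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:conc} concludes.

\textbf{Notation.} Vectors are bold. The norm is Euclidean for vectors and the operator norm for higher derivatives. The letter $c$ denotes a universal constant that may change from line to line.

\section{Background}\label{sec:back}

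We use the protocol of~\cite{oml,zhuang}. In round $t$ the learner commits to a meta-learner $\bw_t\in\R^d$. A task then arrives, with training data $\mathcal D_t^{tr}$ and test distribution $\mathcal D_t^{ts}$. It may depend on everything that has happened so far. The learner adapts by one gradient step and incurs the meta-loss $\ell_t(\bw_t)$, where
\[
\bU(\bw,\mathcal D_t^{tr})=\bw-\alpha\nabla\E_{\zeta\sim\mathcal D_t^{tr}}\ell(\bw,\zeta),\qquad
\ell_t(\bw)=\E_{\zeta\sim\mathcal D_t^{ts}}\,\ell\big(\bU(\bw,\mathcal D_t^{tr}),\zeta\big).
\]
It then collects gradient information and chooses $\bw_{t+1}$.

\section{Problem Formulation}\label{sec:prob}

Fix $1\le m\le T$ and put $\ell_i=0$ for $i\le0$. The \emph{window} of round $t$ is $\{t-m+1,\dots,t\}$. The local regret~\cite{hazan} is
\[
\Reg=\sum_{t=1}^T\|\nabla F_{t,m}(\bw_t)\|^2,\qquad F_{t,m}=\frac1m\sum_{i=t-m+1}^{t}\ell_i .
\]
A learner has \emph{budget} $B$ if, in every round, it makes at most $B$ gradient calls, each for a single task in the window. The method of~\cite{zhuang} has $B=m$. We ask for the smallest regret that can be guaranteed with budget $B$.

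\section{Algorithms \& Theoretical Guarantees}\label{sec:alg}

\subsection{Gradient Oracles and Algorithms}

The \emph{exact oracle} returns $\nabla\ell_i(\bx)$. We also consider two stochastic oracles. All three return zero for $i\le0$.

\begin{assumption}[Noisy oracle]\label{as:noisy}
Given the past, a call for task $i$ at $\bx$ has mean $\nabla\ell_i(\bx)$ and mean squared error at most $\sigma^2$. Simultaneous calls for different tasks have conditionally uncorrelated errors.
\end{assumption}

\begin{assumption}[Batch oracle]\label{as:batch}
The learner can draw a fresh batch $\xi$ from $\mathcal D_i^{ts}$ and evaluate $\nabla\ell_i(\bx;\xi)$. Here $\ell_i(\cdot;\xi)$ is the meta-loss with $\mathcal D_i^{ts}$ replaced by the empirical distribution of $\xi$. A batch can be evaluated at several points, and each evaluation counts as one call.
\end{assumption}

Assumption~\ref{as:noisy} with $\bx=\bw_t$ is Assumption~1 of~\cite{zhuang}, where it serves as an abstraction of batch sampling. The abstraction drops the fact that each batch defines a smooth function. Table~\ref{tab} shows that this fact changes the optimal rate.

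Our step-size rule is Algorithm~\ref{alg:step}. It is AdaGrad-Norm~\cite{ward}, restarted after each \emph{epoch} of $n$ steps and damped by a logarithm as in~\cite{dog}. The damping bounds the total squared movement in an epoch, whatever the directions are.

\begin{algorithm}[h]
\caption{$\mathrm{Step}(n,\nu)$, with hyperparameters $\eta,b>0$ and scale $\nu\ge1$}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{Input at step $k$}: a point $\bx_k$ and a direction $\bv_k$
\STATE If $n$ divides $k-1$, start a new epoch and set $u\leftarrow1$
\STATE $u\leftarrow u+\|\bv_k\|^2/(b\nu)^2$
\STATE $\bx_{k+1}=\bx_k-\gamma_k\bv_k$, where $\gamma_k=\eta\big/\big(b\nu^2\sqrt u\,(1+\ln u)\big)$
\end{algorithmic}
\end{algorithm}

For the batch oracle, Algorithm~\ref{alg:main} supplies the directions. It uses the recursive momentum (STORM) of Cutkosky and Orabona~\cite{storm}. The term $\bd_k$ accounts for the tasks that enter and leave the window. A correction of this kind appears in~\cite{hallak}; we spread it over the $K$ steps of the round. Offline, STORM has tuning-free guarantees in expectation~\cite{stormplus,adastorm} and a high-probability guarantee that needs tuning and loses a logarithm of the horizon~\cite{ljz}.

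\begin{algorithm}[h]
\caption{Sliding-window recursive momentum ($4K$ calls per round)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\bw_1$, $\eta,b>0$, $K$. Set $n=mK$, $a=\frac14n^{-2/3}$, $\bx_0=\bx_1=\bw_1$, $\bv_0=\boldsymbol 0$
\FOR{$t=1,2,\dots$}
\FOR{$j=1,\dots,K$, with $k=(t-1)K+j$}
\STATE Draw $i$ uniformly from the window, and fresh batches $\xi,\xi',\xi''$ of tasks $i$, $t$, $t-m+1$
\STATE $\bh_k(\cdot)=\big(1-\frac jK\mathbf 1[i=t-m+1]-(1-\frac jK)\mathbf 1[i=t]\big)\nabla\ell_i(\cdot\,;\xi)$
\STATE $\bd_k=\frac1n\big(\nabla\ell_t(\bx_{k-1};\xi')-\nabla\ell_{t-m+1}(\bx_{k-1};\xi'')\big)$
\STATE $\bv_k=\bh_k(\bx_k)+(1-a)\big(\bv_{k-1}+\bd_k-\bh_k(\bx_{k-1})\big)$
\STATE Compute $\bx_{k+1}$ by $\mathrm{Step}(n,n^{1/6})$
\ENDFOR
\STATE $\bw_{t+1}=\bx_{k_t}$, where $k_t$ minimizes $\|\bv_k\|$ over the steps of round $t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

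\subsection{Regret Analysis}

Our conditions on the loss are those of~\cite{zhuang}.

\begin{assumption}\label{as:loss}
For every data point $\zeta$, the function $\ell(\cdot,\zeta)$ is twice differentiable on $\R^d$, bounded in absolute value by $M$, $L$-Lipschitz and $\beta$-smooth, and its Hessian is $H$-Lipschitz.
\end{assumption}

\begin{lemma}[{\cite[Lemma 1]{zhuang}}]\label{lm:prop}
Under Assumption~\ref{as:loss}, every meta-loss is $M$-bounded, $L'$-Lipschitz and $\beta'$-smooth, with $L'=(1+\alpha\beta)L$ and $\beta'=\alpha LH+(1+\alpha\beta)^2\beta$.
\end{lemma}

The lemma holds for any test distribution, so it also covers each $\ell_i(\cdot;\xi)$. By dominated convergence, $\E_\xi\nabla\ell_i(\bx;\xi)=\nabla\ell_i(\bx)$. Our upper bounds use Assumption~\ref{as:loss} only through this lemma. Define
\[
A=M/\eta+\beta'\eta,\qquad C=b+A\ln(\mathrm e+A/b).
\]
These constants do not depend on $T$, $m$, $K$, $d$ or $\delta$.

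\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:batch} and~\ref{as:loss} hold. For any $\eta,b>0$, $1\le K\le m^2$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $T\ge m$,
\[
\Reg\le c\,(C^2+L'^2)\,\frac{T+m\ln(1/\delta)}{(mK)^{2/3}} .
\]
\end{thm}

Taking $K=\min\{\lfloor B/4\rfloor,m^2\}$ and integrating the tail gives the upper bound in the middle row of Table~\ref{tab}.

The next theorem improves~\eqref{eq:old} in $T$, $m$ and $\delta$ under exactly the assumptions and queries of~\cite{zhuang}. In particular, the noise needs only a finite variance. Let $\bG_t$ be the average of one call at $\bw_t$ for each task in the window. Let $\Pi$ be the projection onto the ball of radius $b$ about the origin.

\begin{thm}\label{thm:noisy}
Let Assumptions~\ref{as:noisy} and~\ref{as:loss} hold. Compute $\bw_{t+1}$ from $\bw_t$ by $\mathrm{Step}(m,1)$ with direction $\bv_t=\Pi(\bG_t)$. For any $\eta,b>0$, with probability at least $1-\delta$, for all $T\ge m$,
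\[
\Reg\le c\,\Lambda^3\Big((C^2+\sigma^2)\frac Tm+b^2\ln\frac1\delta\Big),\qquad\Lambda=\max\{1,L'/b\}.
\]
\end{thm}

The remaining upper bounds of Table~\ref{tab} use standard directions: those of SGD~\cite{gl} and those of SARAH and SPIDER~\cite{sarah,spider}.

\begin{thm}\label{thm:other}
Under Assumption~\ref{as:loss}, there are learners with budget $B$ that, for any $\eta,b>0$, satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\E\Reg\le c\big(M/\eta+\eta\beta'(L'^2+\sigma^2)\big)T/\sqrt{mB}+8L'^2T/m^2$ with the noisy oracle;
\item $\E\Reg\le c\,C^2T/(B\sqrt m)+8L'^2T/m^2$ with the exact oracle, if $B\ge3m$.
\end{enumerate}
\end{thm}

The proofs rest on two lemmas, which are proved in the Appendix. The first is deterministic.

\begin{lemma}\label{lm:step}
Let all sums run over one epoch of $\mathrm{Step}(n,\nu)$, or over an initial part of one.
\begin{enumerate}[label=(\alph*)]
\item $\sum_k\|\bx_{k+1}-\bx_k\|^2\le\eta^2/\nu^2$.
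\item Let $\Phi_k$ be $M$-bounded, $\beta'$-smooth functions indexed by these steps, whose consecutive sup-norm distances sum to at most $2M$. If $2\langle\nabla\Phi_k(\bx_k),\bv_k\rangle\ge\|\bv_k\|^2-\varepsilon_k$ with $\varepsilon_k\ge0$, then
$\sum_k\|\bv_k\|^2\le c\big(\nu^2C^2+\sum_k\varepsilon_k\big)$.
\end{enumerate}
\end{lemma}

The choice $\varepsilon_k=\|\bv_k-\nabla\Phi_k(\bx_k)\|^2$ is always admissible in (b). The second lemma controls a discounted running maximum. It lets us select $k_t$ from the data without a union bound.

\begin{lemma}\label{lm:max}
Let $a\in(0,1)$, and let $\bz_k$ be martingale differences in $\R^d$ with $\|\bz_k\|\le r_k$ for predictable $r_k$. Suppose that $\sum_{j\le k}(1-a)^{k-j}r_j^2\le R$ for all $k$, where $R>0$ is deterministic. Starting from $\be_0=\boldsymbol 0$ and $y_0=0$, put
\[
\be_k=(1-a)\be_{k-1}+\bz_k,\qquad y_k=\max\{(1-a)y_{k-1},\|\be_k\|\}.
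\]
Then, with probability at least $1-\delta$, for all $N$,
\[
a\sum_{k\le N}y_k^2\le36\sum_{k\le N}r_k^2+9R\ln(1/\delta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, we identify what $\bv_k$ estimates. For $k=(t-1)K+j$ with $0\le j\le K$, let
\[
\Phi_k=F_{t,m}-\tfrac1m\big(\tfrac jK\,\ell_{t-m+1}+(1-\tfrac jK)\,\ell_t\big).
\]
The two descriptions of $k=tK$ give the same function, $F_{t+1,m}-\ell_{t+1}/m$, and $\Phi_0=0$. Each $\Phi_k$ combines $m$ losses with weights in $[0,1/m]$, so it is $M$-bounded and $\beta'$-smooth. For a step $k$ of round $t$,
\begin{equation}\label{eq:drift}
\Phi_k-\Phi_{k-1}=\frac{\ell_t-\ell_{t-m+1}}n,\qquad
\sup_{\bx}\|\nabla F_{t+1,m}(\bx)-\nabla\Phi_k(\bx)\|\le\frac{3L'}m .
\end{equation}
Let $\E_k$ condition on everything before the draws of step $k$, including the current task. Then $\E_k\bh_k=\nabla\Phi_k$ and $\E_k\bd_k=\nabla(\Phi_k-\Phi_{k-1})(\bx_{k-1})$. Hence the vector
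\[
\bq_k=\bv_k-(1-a)\bv_{k-1}=a\bh_k(\bx_k)+(1-a)\big(\bh_k(\bx_k)-\bh_k(\bx_{k-1})+\bd_k\big)
\]
has mean $\E_k\bq_k=\nabla\Phi_k(\bx_k)-(1-a)\nabla\Phi_{k-1}(\bx_{k-1})$. So the error $\be_k=\bv_k-\nabla\Phi_k(\bx_k)$ satisfies $\be_0=\boldsymbol 0$ and $\be_k=(1-a)\be_{k-1}+\bz_k$, with $\bz_k=\bq_k-\E_k\bq_k$.

Second, we bound this error. Lemma~\ref{lm:prop} gives $\|\bq_k\|\le aL'+\beta'\|\bx_k-\bx_{k-1}\|+2L'/n$. Therefore
\[
\|\bz_k\|\le r_k:=6L'n^{-2/3}+2\beta'\|\bx_k-\bx_{k-1}\|,
\]
and $r_k$ is predictable. Any $n$ consecutive moves lie in at most two epochs. By Lemma~\ref{lm:step}(a), any $n$ consecutive values of $r_k^2$ thus sum to at most
\[
R_0=(72L'^2+16\beta'^2\eta^2)\,n^{-1/3}.
\]
Since $(1-a)^n\le\mathrm e^{-1/4}$, the discounted sums in Lemma~\ref{lm:max} are at most $R_0/(1-\mathrm e^{-1/4})\le5R_0$. The first $T$ rounds meet $\lceil T/m\rceil\le2T/m$ epochs, and $\beta'\eta\le C$. Lemma~\ref{lm:max} now shows that, with probability at least $1-\delta$, for all $T\ge m$,
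\begin{equation}\label{eq:err}
\sum_{k\le TK}\|\be_k\|^2\le\sum_{k\le TK}y_k^2\le c\,(C^2+L'^2)\,n^{1/3}\Big(\frac Tm+\ln\frac1\delta\Big).
\end{equation}

Third, \eqref{eq:drift} gives $|\Phi_k-\Phi_{k-1}|\le2M/n$. So Lemma~\ref{lm:step}(b) applies in each epoch with $\varepsilon_k=\|\be_k\|^2$, and
\begin{equation}\label{eq:dir}
\sum_{k\le TK}\|\bv_k\|^2\le c\Big(C^2n^{1/3}\frac Tm+\sum_{k\le TK}\|\be_k\|^2\Big).
\end{equation}

Finally, we pass to the points that are played. We have $\|\nabla F_{1,m}(\bw_1)\|\le L'/m$, and \eqref{eq:drift} gives
\[
\|\nabla F_{t+1,m}(\bw_{t+1})\|^2\le3\|\bv_{k_t}\|^2+3\|\be_{k_t}\|^2+27L'^2/m^2 .
\]
By the choice of $k_t$, the value $\|\bv_{k_t}\|^2$ is at most the average of $\|\bv_k\|^2$ over round $t$. The condition $K\le m^2$ implies $aK\le1/4$. Hence every step $k$ of round $t+1$ has $y_k\ge(1-a)^{2K}\|\be_{k_t}\|\ge\frac12\|\be_{k_t}\|$. Summing over $t\le T-1$ yields
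\[
\Reg\le\frac3K\sum_{k\le TK}\|\bv_k\|^2+\frac{12}K\sum_{k\le TK}y_k^2+\frac{27L'^2T}{m^2}.
\]
Insert \eqref{eq:err} and \eqref{eq:dir}, and use $n^{1/3}/K=mn^{-2/3}$ and $m^{-2}\le n^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Put $\bar\bv_t=\Pi(\nabla F_{t,m}(\bw_t))$ and $X_t=\|\bv_t-\bar\bv_t\|^2$. Then $\nabla F_{t,m}(\bw_t)=\Lambda_t\bar\bv_t$ for some $\Lambda_t\in[1,\Lambda]$, so
\[
2\langle\nabla F_{t,m}(\bw_t),\bv_t\rangle=\Lambda_t\big(\|\bar\bv_t\|^2+\|\bv_t\|^2-X_t\big)\ge\|\bv_t\|^2-\Lambda X_t .
\]
Since $|F_{t,m}-F_{t-1,m}|\le2M/m$, Lemma~\ref{lm:step}(b) applies with $\Phi_t=F_{t,m}$. It gives
\[
\Reg\le2\Lambda^2\sum_{t\le T}\big(\|\bv_t\|^2+X_t\big)\le c\,\Lambda^3\Big(C^2\frac Tm+\sum_{t\le T}X_t\Big).
\]
The projection is nonexpansive and the $m$ errors in $\bG_t$ are uncorrelated, so $X_t$ has conditional mean at most $\sigma^2/m$. Also $0\le X_t\le4b^2$. Because $\mathrm e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{t\le T}(X_t-2\sigma^2/m)/(4b^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ we have $\sum_{t\le T}X_t\le2\sigma^2T/m+4b^2\ln(1/\delta)$ for all $T$.
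\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Both learners maintain one sequence $\bx_k$ and take $K$ steps per round. They choose $\bw_{t+1}$ uniformly among the $K$ points $\bx_k$ of round $t$. For the steps of that round write $\Phi_k=F_{t,m}$. Since $\|\nabla F_{t+1,m}-\nabla F_{t,m}\|\le2L'/m$ everywhere,
\begin{equation}\label{eq:rand}
\E\Reg\le\frac2K\sum_{k\le TK}\E\|\nabla\Phi_k(\bx_k)\|^2+\frac{8L'^2T}{m^2}.
\end{equation}

(a) Take $K=B$ and $\bx_{k+1}=\bx_k-\gamma\bv_k$ with $\gamma=\eta/\sqrt{mB}$. Here $\bv_k$ is one call at $\bx_k$ for a uniform task in the window. Smoothness gives
\[
\gamma\,\E\|\nabla\Phi_k(\bx_k)\|^2\le\E[\Phi_k(\bx_k)-\Phi_k(\bx_{k+1})]+\tfrac12\beta'\gamma^2(L'^2+\sigma^2).
\]
The bracketed terms sum to at most $2M+2MT/m\le4MT/m$. Now apply \eqref{eq:rand}.

(b) Take $K=m\lfloor B/(3m)\rfloor\ge B/6$, and split each round into groups of $m$ steps. At the first step of a group, set $\bv_k=\nabla\Phi_k(\bx_k)$. At the others, set $\bv_k=\bv_{k-1}+\nabla\ell_i(\bx_k)-\nabla\ell_i(\bx_{k-1})$ with $i$ uniform in the window. This costs at most $3K\le B$ calls per round. Move by $\mathrm{Step}(mK,m^{1/4})$.

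Within a group, $\be_k=\bv_k-\nabla\Phi_k(\bx_k)$ is a martingale started at zero. Its increments have conditional second moments at most $\beta'^2\|\bx_k-\bx_{k-1}\|^2$, and each enters at most $m$ errors. By Lemma~\ref{lm:step}(a), $\sum_k\E\|\be_k\|^2\le\sqrt m\,\beta'^2\eta^2$ in each epoch. By Lemma~\ref{lm:step}(b), $\sum_k\E\|\nabla\Phi_k(\bx_k)\|^2\le c\sqrt m\,C^2$ in each epoch. Sum over at most $2T/m$ epochs and apply \eqref{eq:rand}.
\end{proof}

\section{Lower Bounds}\label{sec:low}

The tasks in this section have zero training loss. The adapter is then the identity for every $\alpha$, and the meta-loss equals the test loss. The learner sees a task only through the oracle.

\begin{thm}\label{thm:low}
For all $M,L,\beta,\sigma>0$ there is $c_0>0$ with the following property. For each oracle, all $1\le m\le T$ and all $B\ge1$, there is a dimension $d$ in which every randomized learner with budget $B$ has, on some fixed task sequence,
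\[
\E\Reg\ge c_0\frac T{m^2}+c_0T\cdot
\begin{cases}
(mB)^{-2/3}&\text{for the batch oracle,}\\
(mB)^{-1/2}&\text{for the noisy oracle,}\\
(B\sqrt m)^{-1}&\text{for the exact oracle, if }B\ge m.
\end{cases}
\]
The tasks satisfy Assumption~\ref{as:loss} with the given $M,L,\beta$ and a finite $H$ that depends on $m$ and $B$. If $H>0$ is prescribed as well, the bound for the batch oracle holds with $(mB)^{-2/3}$ divided by $\ln^{1/3}(2mB)$, and with $c_0$ depending also on $H$.
\end{thm}

The construction borrows three ideas: a chain of gated blocks~\cite{carmon}, noise confined to the current link~\cite{arjevani}, and directions hidden in weakly biased signs~\cite{peng}. To keep the losses bounded we make them periodic, as was done for planar instances in~\cite{hz}. A periodic function has many saddle points and maxima, and all of them must be hard to find. We arrange this by letting each gate act only on a small-amplitude part of the next block.

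Let $\kappa=1/64$. Fix a $C^\infty$ function $\Gamma:\R\to[0,1]$ with $\Gamma=0$ on $(-\infty,\frac14]$, $\Gamma=1$ on $[\frac34,\infty)$ and $|\Gamma'|\le4$. Fix a compactly supported $C^\infty$ function $\varphi$ with $\varphi(u)=u$ for $|u|\le\kappa$ and $|\varphi|\le2\kappa$. Given positive integers $J$ and $n_0$, set
\[
N=Jn_0,\qquad p=\frac{\kappa}{8\sqrt{n_0}},\qquad D=\lceil8\kappa^{-2}\ln(12N^2)\rceil .
\]
Draw $\theta$ uniformly from $\{\pm1\}^{J\times D}$. Given $\theta$, a \emph{sample} $\xi\in\{\pm1\}^{J\times D}$ has independent entries with means $p\theta_{jl}$. For $\bx\in\R^{J\times D}$, write $\tilde x_{jl}=\sqrt D\,x_{jl}$, put $Q_0=1$, and define for $1\le j\le J$
\begin{align*}
P_j&=\frac1D\sum_l\cos\tilde x_{jl},& Z_j&=\frac1D\sum_l\theta_{jl}\sin\tilde x_{jl},\\
Q_j&=\frac1D\sum_l\theta_{jl}\sin2\tilde x_{jl},& \hat Z_j&=\frac1D\sum_l\xi_{jl}\sin\tilde x_{jl},\\
S_j&=\sum_{i\ge j}\Gamma(4Q_i)^2,& W_j&=\Gamma(Q_{j-1})\big(1-\Gamma(S_j)\big).
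\end{align*}
The hard function and its sampled version are
\[
\Psi=\sum_{j=1}^J\Big[P_j+Z_j-\big(1-\Gamma(Q_{j-1})\big)\varphi(Z_j)\Big],\qquad
f(\cdot\,;\xi)=p\Psi+\sum_{j=1}^JW_j\,(\hat Z_j-pZ_j).
\]
Thus $\E_\xi f(\cdot;\xi)=p\Psi$. In this section and the Appendix, $O(\cdot)$ and $\Theta(\cdot)$ hide only universal constants. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lm:geom}
For all $\theta$, $\xi$ and $\bx$:
\begin{enumerate}[label=(\alph*)]
\item If $Q_J(\bx)<3/4$, then $\|\nabla\Psi(\bx)\|\ge1/4$.
\item The derivatives of $\Psi$ of orders $0,1,2,3$ have norms $O(J)$, $O(\sqrt J)$, $O(1)$, $O(\sqrt D)$.
\item The closed supports of the $W_j$ are pairwise disjoint, and $\|\nabla W_j\|=O(1)$. The derivatives of $f(\cdot;\xi)$ of orders $0,1,2,3$ have norms $O(1+pJ)$, $O(1+p\sqrt J)$, $O(1)$, $O(\sqrt D)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:info}
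Let $\xi^1,\xi^2,\dots$ be samples that are independent given $\theta$. Consider a randomized algorithm that makes at most $N$ adaptive queries $(\bx,r)$, each answered by $f(\bx;\xi^r)$ and $\nabla f(\bx;\xi^r)$. With probability at least $1/2$, every queried point has $\|\nabla\Psi(\bx)\|\ge1/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We prove the two terms separately for random task sequences. This suffices, since the larger term is at least half the sum, and averaging yields a fixed sequence. Throughout, $\lambda>0$ is small enough in terms of the prescribed constants.

First, let $\ell_t(\bx)=\lambda(s_t\sin x_1+s_t'\cos x_1)$ with independent uniform signs $s_t,s'_t$. Given the earlier tasks and $\bw_t$, the vector $\nabla\ell_t(\bw_t)$ has mean zero and second moment $\lambda^2$. Hence $\E\Reg\ge\lambda^2T/m^2$ for every oracle.

For the second term, alternate \emph{active} phases of $m$ rounds with phases of $m$ zero losses, starting with an active one. There are $\lfloor(T+m)/(2m)\rfloor\ge T/(3m)$ complete active phases. Each uses an independent $\theta$. In its $i$th round, the only nonzero losses in the window are the first $i$ losses of that phase. We count the $m$ played points as queries, so the learner makes at most $2mB$ queries in the phase. We always choose $N\ge2mB$, and we apply Lemma~\ref{lm:info} with the earlier history as part of the learner's randomness.

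\emph{Batch oracle.} Take $J=\lceil(2mB)^{1/3}\rceil$ and $n_0=J^2$, so that $pJ\le1$ and $p^2=\Theta((mB)^{-2/3})$. For every task of the phase, a batch is one sample $\xi$, with loss $\lambda f(\cdot;\xi)$. By Lemma~\ref{lm:geom}(c) this loss is $M$-bounded, $L$-Lipschitz and $\beta$-smooth. In the $i$th round the window average is $(i/m)\lambda p\Psi$. By Lemma~\ref{lm:info}, the expected regret of the phase is at least
\begin{equation}\label{eq:phase}
\frac12\sum_{i=1}^m\Big(\frac im\cdot\frac{\lambda p}4\Big)^2\ge\frac{m\lambda^2p^2}{96}.
\end{equation}
Summing over phases gives the claim. If $H$ is prescribed, use $\lambda f(\bx/D^{1/6};\xi)$. Its third derivative is $O(\lambda)$, and \eqref{eq:phase} is divided by $D^{1/3}=O(\ln^{1/3}(2mB))$.

\emph{Noisy oracle.} Take $J=n_0=\lceil(2mB)^{1/2}\rceil$, so that $p^2J\le1$ and $p^2=\Theta((mB)^{-1/2})$. Every task of the phase has loss $\lambda p^2\Psi(\bx/p)$, which is admissible by Lemma~\ref{lm:geom}(b). The oracle returns $\lambda(\nabla f)(\bx/p;\xi)$ for a fresh sample. It is unbiased and has norm $O(\lambda)$, which is at most $\sigma$ for small $\lambda$. The gradient of the loss is $\lambda p(\nabla\Psi)(\bx/p)$, so \eqref{eq:phase} holds again.

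\emph{Exact oracle.} Let $\epsilon\in(0,1)$ be a small universal constant. If $m<1/\epsilon$, the first term dominates the second up to a constant. Otherwise take $n_0=\lfloor\epsilon m\rfloor$, $J=\lceil2mB/n_0\rceil=\Theta(B)$ and $\mu^2=\sqrt m/B\le1$. The $r$th task of the phase has loss $\lambda\mu^2f(\bx/\mu;\xi^r)$. It is admissible by Lemma~\ref{lm:geom}(c), because $\mu^2pJ=O(1)$.

Let $\Delta^i=\sum_{r\le i}(\xi^r-p\theta)$. In the $i$th round, the window average at the point $\mu\bx$ is
\begin{equation}\label{eq:exact}
\frac{\lambda\mu^2}m\Big[ip\,\Psi(\bx)+\sum_jW_j(\bx)\,\frac1D\sum_l\Delta^i_{jl}\sin\tilde x_{jl}\Big].
\end{equation}
Given $\theta$, the entries of $\Delta^i$ are independent and sub-Gaussian with variance proxy $m$. So $\E\exp((\Delta^i_{jl})^2/(4m))\le\sqrt2$, and a given row of $\Delta^i$ has squared norm above $4mD$ with probability at most $2^{D/2}\mathrm e^{-D}\le\mathrm e^{-D/2}$. There are $mJ\le N^2$ pairs $(i,j)$, so with probability at least $11/12$ no row does.

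On that event, Cauchy--Schwarz and Lemma~\ref{lm:geom}(c) show that the sum over $j$ in \eqref{eq:exact} has gradient $O(\sqrt m)$ everywhere, with a constant independent of $\epsilon$. For small $\epsilon$ this is at most $mp/16$, since $mp\ge\kappa\sqrt m/(8\sqrt\epsilon)$. Combining with Lemma~\ref{lm:info}, with probability at least $1/3$ every round $i\ge m/2$ has window gradient of norm at least $\lambda\mu p/16$. As $\mu^2p^2=\Theta(1/(B\sqrt m))$, summing over phases completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

Evaluating each test batch at two points lowers the local regret attainable with $m$ gradients per round from $T/m$ to $T/m^{4/3}$. The guarantee needs no tuning and is logarithmic in $1/\delta$. For all three oracles, our rates are optimal among bounds that depend on the losses only through $M$, $L'$, $\beta'$ and $\sigma$, as the bound of~\cite{zhuang} does. If $H$ is also fixed, the batch rate remains optimal up to a factor $\ln^{1/3}(2mB)$, while the optimal rates for the other two oracles are left open. We have not optimized the dependence on the problem constants or tested the algorithms empirically.

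\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:step}}

Number the steps $1,\dots,n'$. Put $s=b\nu$, $\rho=\eta/\nu$ and $\psi(u)=\sqrt u\,(1+\ln u)$. Let $u_k=1+s^{-2}\sum_{j\le k}\|\bv_j\|^2$, so that $\gamma_k=\rho/(s\psi(u_k))$.

(a) Since $\psi$ is increasing on $[1,\infty)$,
\[
\sum_k\gamma_k^2\|\bv_k\|^2=\rho^2\sum_k\frac{u_k-u_{k-1}}{\psi(u_k)^2}\le\rho^2\int_1^\infty\frac{du}{u(1+\ln u)^2}=\rho^2 .
\]

(b) Write $u=u_{n'}$, $\gamma=\gamma_{n'}$ and $\mathcal E=\sum_k\varepsilon_k$. It suffices to bound $s^2u$. If $u\le4$, then $s^2u\le4\nu^2C^2$. Otherwise let $k_0\ge1$ be the first index with $u_{k_0}\ge u/2$. Then $\sum_{k\ge k_0}\|\bv_k\|^2\ge s^2u/2$. Moreover $\gamma\le\gamma_k\le3\gamma$ for $k\ge k_0$, because $\psi(u)/\psi(u/2)\le\sqrt2\,(1+\ln2)<3$.

Smoothness and the hypothesis give
\[
\gamma_k\|\bv_k\|^2\le2\big[\Phi_k(\bx_k)-\Phi_k(\bx_{k+1})\big]+\beta'\|\bx_{k+1}-\bx_k\|^2+\gamma_k\varepsilon_k .
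\]
Over $k\ge k_0$, the brackets sum to
\[
\Phi_{k_0}(\bx_{k_0})-\Phi_{n'}(\bx_{n'+1})+\sum_{k>k_0}(\Phi_k-\Phi_{k-1})(\bx_k)\le4M .
\]
With (a), this yields $\gamma s^2u/2\le8M+\beta'\rho^2+3\gamma\mathcal E$. Since $M/\rho+\beta'\rho\le\nu A$, we obtain
\[
s^2u\le16\,\nu As\,\psi(u)+6\mathcal E .
\]
So either $s^2u\le12\mathcal E$, and we are done, or $\sqrt u\le\vartheta(1+\ln u)$ with $\vartheta=32A/b$. In the second case, $1+\ln u\le4u^{1/4}$ gives $u^{1/4}\le4\vartheta$. Substituting back, $\sqrt u\le\vartheta(1+4\ln(4\vartheta))$, and hence $s^2u\le c\,\nu^2C^2$. \qed

\subsection{Proof of Lemma~\ref{lm:max}}

We combine the potential behind the pathwise Doob inequality~\cite{doob} with an exponential supermartingale whose weights vary in time, a device also used in~\cite{liu}. Let
\[
Y(x,y)=2x^2+2(y-x)^2=4x^2-4xy+2y^2\ge y^2,\qquad Y_k=Y(\|\be_k\|,y_k).
\]

Fix $k$, and put $x=(1-a)\|\be_{k-1}\|$, $y=(1-a)y_{k-1}$ and $x'=\|\be_k\|$. Then $0\le x\le y$ and $Y(x,y)=(1-a)^2Y_{k-1}$. The function $Y(x',\cdot)$ is minimized at $x'$, and $y_k\in\{x',y\}$. Hence $Y_k\le Y(x',y)$.

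Let $\hat\be=\be_{k-1}/\|\be_{k-1}\|$, or $\hat\be=\boldsymbol 0$ if $\be_{k-1}=\boldsymbol 0$. Then $x'\ge x+\langle\hat\be,\bz_k\rangle$ and $x'^2=x^2+2x\langle\hat\be,\bz_k\rangle+\|\bz_k\|^2$. Therefore
\[
Y_k\le(1-a)^2Y_{k-1}+(8x-4y)\langle\hat\be,\bz_k\rangle+4r_k^2,
\]
where $(8x-4y)^2\le16y^2\le16(1-a)^2Y_{k-1}$.

Define the predictable weights $V_k=R+8\sum_{j\le k}(1-a)^{k-j}r_j^2\in[R,9R]$. They satisfy $V_k-8r_k^2\ge(1-a)V_{k-1}$, so
\[
\frac1{V_k}+\frac{8r_k^2}{V_k^2}\le\frac1{V_k-8r_k^2}\le\frac1{(1-a)V_{k-1}} .
\]
Let $\E_k$ condition on the past before $\bz_k$. Hoeffding's lemma, applied to $\langle\hat\be,\bz_k\rangle\in[-r_k,r_k]$, gives
\[
\E_k\,\mathrm e^{Y_k/V_k}\le\exp\Big((1-a)^2Y_{k-1}\Big(\frac1{V_k}+\frac{8r_k^2}{V_k^2}\Big)+\frac{4r_k^2}{V_k}\Big)
\le\exp\Big((1-a)\frac{Y_{k-1}}{V_{k-1}}+\frac{4r_k^2}R\Big).
\]
It follows that
\[
\exp\Big(\frac{Y_k}{V_k}+a\sum_{j<k}\frac{Y_j}{V_j}-\frac4R\sum_{j\le k}r_j^2\Big)
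\]
is a supermartingale started at $1$. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Taking logarithms and using $a\le1$ and $Y_j/V_j\ge y_j^2/(9R)$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:geom}}

(a) Let $j\ge1$ be the least index with $Q_j<3/4$, so that $\Gamma(Q_{j-1})=1$. The gradient of $\Psi$ with respect to row $j$ of $\bx$ is
\[
\nabla(P_j+Z_j)+\Gamma'(Q_j)\,\varphi(Z_{j+1})\,\nabla Q_j ,
\]
where the second term is absent if $j=J$. The first term satisfies
\[
\|\nabla(P_j+Z_j)\|^2=\frac1D\sum_l(\theta_{jl}\cos\tilde x_{jl}-\sin\tilde x_{jl})^2=1-Q_j>\frac14 .
\]
Since $\|\nabla Q_j\|\le2$, the second term has norm at most $4\cdot2\kappa\cdot2=1/4$. The sum has norm at least $1/2-1/4$.

(b) Call a function \emph{tame} on a set if, on that set, its derivatives of orders $0,1,2$ are $O(1)$ and its third derivative is $O(\sqrt D)$. For $r\ge1$, the $r$th derivatives of $P_j,Z_j,Q_j,\hat Z_j$ are diagonal, with entries at most $2^rD^{r/2-1}$ in absolute value. These four functions are therefore tame. By the product and chain rules, tameness survives a bounded number of sums, products and compositions with $\Gamma$ or $\varphi$. So each summand of $\Psi$ is tame.

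For a sum of functions of disjoint sets of variables, the squared gradient norms add, and the norm of the second or third derivative is at most the largest such norm among the summands. The $j$th summand of $\Psi$ involves only rows $j-1$ and $j$. Treating even and odd $j$ separately proves (b).

(c) On the closed support of $W_j$ we have $Q_{j-1}\ge1/4$ and $S_j\le3/4$. The latter forces $Q_i<3/16$ for all $i\ge j$. For $j'>j$ this contradicts $Q_{j'-1}\ge1/4$, so the supports are disjoint.

The summands of $S_j$ are tame and involve disjoint rows. Also
\[
\|\nabla S_j\|^2=\sum_{i\ge j}64\,\Gamma(4Q_i)^2\,\Gamma'(4Q_i)^2\,\|\nabla Q_i\|^2=O(S_j).
\]
Thus $S_j$ is tame on the support of $W_j$. Consequently $W_j$ and $W_j(\hat Z_j-pZ_j)$ are tame everywhere. By disjointness, so is $f-p\Psi$. Together with (b), this proves (c). \qed

\subsection{Proof of Lemma~\ref{lm:info}}

Call $\bx$ \emph{$j$-blind} if $|Z_i(\bx)|<\kappa$ and $|Q_i(\bx)|<\kappa$ for all $i\ge j$. This is an open condition. Let $f^{[j]}$ be given by the formula for $f$ with rows $j,\dots,J$ of $\theta$ replaced by zero and $\xi$ left unchanged.

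First, $f=f^{[j]}$ on the set of $j$-blind points. On this set, $\varphi(Z_i)=Z_i$ and $\Gamma(Q_i)=\Gamma(4Q_i)=0$ for $i\ge j$. So the terms of $f$ with index $i>j$ reduce to $pP_i$. The terms with index $j$ reduce to
\[
pP_j+p\,\Gamma(Q_{j-1})Z_j+\Gamma(Q_{j-1})(\hat Z_j-pZ_j)=pP_j+\Gamma(Q_{j-1})\hat Z_j .
\]
The terms with smaller index involve rows $i\ge j$ of $\theta$ only through $\Gamma(4Q_i)=0$. The same reductions hold for $f^{[j]}$ at every point, which proves the claim. They also show that $f^{[j]}$ depends only on rows $<j$ of $\theta$ and rows $\le j$ of $\xi$.

Second, consider a simulated run with the same random seed. Split its queries into $J$ consecutive stages of $n_0$ queries each, and answer those of stage $j$ using $f^{[j]}$. Suppose that, for every $j$, all simulated queries of stage $j$ are $j$-blind. Then the true and simulated runs coincide, by induction on the queries. Every query then has $Q_J<\kappa$, and Lemma~\ref{lm:geom}(a) gives the conclusion. It remains to show that this event has probability at least $1/2$.

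Third, fix a stage $j$ of the simulated run. No earlier stage uses row $j$ of $\theta$ or of any sample. Stage $j$ touches at most $n_0$ distinct samples. List their $j$th rows in order of first use, and pad the list with fresh draws to length $n_0$. Each sample is chosen before its $j$th row has been used. Hence, given $\theta_j$, the list consists of $n_0$ independent draws of that row, and the pair formed by $\theta_j$ and the list is independent of the seed and of all rows $<j$.

Let $\mathcal G$ be generated by the seed, the rows $<j$ of $\theta$ and of all samples, and this list. The queries of stage $j$ are $\mathcal G$-measurable. Given $\mathcal G$, the entries of each row $i\ge j$ of $\theta$ are independent. Write $\bar\theta_{il}$ for their conditional means, which vanish for $i>j$. The mean $\bar\theta_{jl}$ depends only on column $l$ of the list, so these means are independent across $l$.

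By Bayes' rule, $\E|\bar\theta_{jl}|$ is the total variation distance between the laws of that column under $\theta_{jl}=1$ and $\theta_{jl}=-1$. Pinsker's inequality gives
\[
\E|\bar\theta_{jl}|\le\sqrt{\frac{n_0}2\,p\ln\frac{1+p}{1-p}}\le p\sqrt{2n_0}\le\frac\kappa4 .
\]
By Hoeffding's inequality, $\frac1D\sum_l|\bar\theta_{jl}|\le\kappa/2$ except with probability $\mathrm e^{-D\kappa^2/8}$.

Finally, at a query of stage $j$ and for $i\ge j$, each of $Z_i$ and $Q_i$ has the form $\frac1D\sum_l\theta_{il}g_l$ with $\mathcal G$-measurable $g_l\in[-1,1]$. By Hoeffding's inequality given $\mathcal G$, we have $|\frac1D\sum_l(\theta_{il}-\bar\theta_{il})g_l|<\kappa/2$ except with probability $2\mathrm e^{-D\kappa^2/8}$. So each such quantity reaches $\kappa$ in absolute value with probability at most $3\mathrm e^{-D\kappa^2/8}$. The whole run involves at most $2NJ\le2N^2$ of them. The total failure probability is at most $6N^2\mathrm e^{-D\kappa^2/8}\le1/2$. \qed

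\end{document}
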